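# The value of the class-elimination game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms such as DDAG and ADAG classify a point into one of $n$ classes by calling pairwise classifiers and discarding the loser of each call. When the matrix $w$ of pairwise errors is known, the best worst-case error of such an algorithm is described by the class-elimination game of Fakcharoenphol and Kijsirikul. We determine the value of this game to first order for every $w$. It is at least an explicit entropy integral $M(w)$, and at most $(1+\delta)M(w)$ plus the cost of $O(\delta^{-1}(\log\log n)^2)$ calls. Its ratio to $M(w)$ is always $O(\log^* n)$, and this is tight. If classifiers of discarded classes may still be called, the same formula holds to first order and a polynomial-time algorithm attains it, although $M(w)$ is NP-hard to approximate within any constant. We also solve the game without error information, and so obtain the value of that information for every matrix.

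## 1 Introduction

A common way to build an $n$-class classifier is to train a binary classifier for each pair of classes and let the classes eliminate one another. The prediction is correct if the true class wins every match it plays. The schedule of matches therefore matters, and it is natural to choose it using the error rates $w(x,z)$ of the binary classifiers. Fakcharoenphol and Kijsirikul [5] formulated this problem as a game and asked how much the error information can help.

In this paper, we answer their question for arbitrary error matrices. Let $W$ be the largest entry of $w$. For a distribution $\mu$ on the classes, let $F_\mu(r)$ be the probability that two independent samples $x,z$ satisfy $w(x,z)\le r$, where $w(x,x)=0$. Define

$$M(w)=\max_\mu\int_0^\infty\log_2\frac1{F_\mu(r)}\,dr .$$

We prove that the randomized value $R(w)$ and the deterministic value $D(w)$ of the game satisfy, for every $0<\delta\le1$,

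$$M(w)\le R(w)\le D(w)\le(1+\delta)M(w)+O\big(\delta^{-1}W(\log\log n)^2\big).$$

For comparison, a balanced knockout can cost $W\log_2 n$. Both values are $(1+o(1))M(w)$ whenever $M(w)/W$ grows faster than $(\log\log n)^2$. In particular, randomization gives no first-order gain.

Section 2 defines the game. Sections 3 and 4 prove the lower and upper bounds. The strategy of Section 4 is not efficient, and Section 5 gives an efficient one that also consults discarded classes. Section 6 computes the value of the error information and shows that a lower-order term is unavoidable.

### 1.1 Related work

DDAG is due to Platt et al. [14] and ADAG to Kijsirikul et al. [9]. Their black-box analysis is in [4]. The bounds of [5] concern the restricted game in which every class plays in every round. They use one row of $w$ at a time, and can differ by a factor of order $\log n$.

Reordering-ADAG [13] and the strong and weak elimination algorithms of Songsiri et al. [16] use the errors to choose matches, but can be far from optimal. Suppose that one class has error $W$ against all others and the remaining errors are zero. An algorithm in which every class plays in every round pays about $W\log_2 n$, while the value is $W$. If that class instead has error $W/2$ and the remaining errors are $W$, calling the most accurate classifier first, as in [16], costs $(n-1)W/2$.

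With unit weights, the payoff is the number of comparisons involving the winner. Afshani et al. [1] study this for total orders under the name fragile complexity, and their use of sampled pivots is related to Section 5. Error-correcting tournaments [2] let a class survive a defeat, so they lie outside the game.

Integrals like $M(w)$ come from the theory of majorizing measures of Fernique [6] and Talagrand [17]. That theory uses the triangle inequality, which error matrices need not satisfy. We use the container method of Kleitman and Winston [10] instead. Blais and Seth [3] applied it to random vertex samples, and Nenadov [12] and Seth [15] extended it to sparse sets. Lemma 2 is a version that handles all weight thresholds at once, with a random fingerprint in the style of Goldreich et al. [7].

## 2 The class-elimination game

Let $V$ be a set of $n$ classes. Let $w$ be a symmetric nonnegative matrix on $V$ with zero diagonal and largest entry $W>0$. In each step Alice picks two surviving classes and Bob eliminates one. The last survivor is the *champion*. The *payoff* is the total weight of the champion's matches, and Alice minimizes it. We consider three values.

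- $D(w)$ is the value when Alice is deterministic.
- $R(w)$ is the value when Alice is randomized and Bob is non-adaptive. Such a Bob fixes in advance a tournament in which some class beats all others.
- $R_{\rm weak}(w)$ is defined like $R(w)$, but Alice may ask for the result of any pair. A class is still discarded at its first defeat, and play stops when one undefeated class remains. We call this the *weak game*, after [16].

Clearly $R_{\rm weak}\le R\le D$. The connection with learning is the following form of Lemma 1 in [5].

**Lemma 1.** *Suppose that, given the true class $y$ and the outputs of all classifiers not involving $y$, the classifier for $\{y,z\}$ errs with probability at most $w(y,z)$. Then the error of a strategy is at most its worst-case expected payoff against a non-adaptive Bob. If the row sums of $w$ are at most 1, some such classifiers give equality.*

*Proof.* Fix $y$, the outputs not involving $y$, and Alice's random bits. Consider the run in which $y$ wins all its matches. The actual run errs exactly when one of the classifiers that $y$ meets in this run errs. The union bound gives the first claim. For the second, use Bob's best tournament, and make the error events disjoint with probabilities $w(y,z)$. ∎

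Logarithms are to base 2, and $\ell=\lceil\log n\rceil$. A balanced knockout has payoff at most $\ell W$. We may therefore assume, when proving asymptotic bounds, that $n$ exceeds a large absolute constant.

Write $\Phi(\mu)=\int_0^\infty\log(1/F_\mu(r))\,dr$, so that $M=\max_\mu\Phi(\mu)$. For a nonempty set $A$, the symbols $F_A$ and $\Phi(A)$ refer to the uniform distribution on $A$. A set is *$r$-separated* if all its distinct pairs have weight greater than $r$.

**Fact 1.**

1. *If $A$ is $r$-separated, then $F_A(r)=1/|A|$ and $M\ge r\log|A|$.*
2. *$W\le M\le W\log n$, and deleting classes does not increase $M$.*
3. *If $A\subseteq C$, then $F_A\le(|C|/|A|)^2F_C$.*
4. *The average of $1/F_A(w(x,z))$ over $(x,z)\in A^2$ is at most $\ell$.*

The first three parts follow from the definitions. In the last, the variable is at most $n$, and it is at least $u$ with probability at most $1/u$. Its mean is thus at most $1+\ln n\le\ell$.

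We use Chernoff's bound in the following form. If $X$ is a sum of independent $[0,1]$ variables, or is hypergeometric [8], then

$$\Pr[X>2\mathbf EX+\lambda]\le e^{-\lambda},\qquad \Pr[\mathbf EX>2X+2\lambda]\le e^{-\lambda}.\tag{1}$$

## 3 The lower bound

Let $N_r$ be the number of the champion's matches of weight greater than $r$. The payoff equals $\int_0^W N_r\,dr$, so Bob needs one distribution that makes all the $N_r$ large. A random total order is enough.

**Theorem 1.** *For every $w$, $R(w)\ge M(w)$.*

*Proof.* Fix $\mu$. Give each class in its support an independent exponential clock of rate $\mu(x)$. Earlier clocks beat later ones, and classes outside the support come last. It suffices to consider a deterministic Alice.

Start with masses $m=\mu$, and let the winner of each match take the loser's mass. The minimum of two independent exponential variables is independent of which one attains it. Hence, given the history, the clocks of the survivors are independent with rates $m(x)$. When $i$ meets $j$, the winner is chosen in proportion to mass, and the champion takes part with probability $m(i)+m(j)$.

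Fix $r$, let $B_x=\{z:w(x,z)\le r\}$, and consider the potential

$$\Psi(m)=\sum_x m(x)\log\frac1{m(B_x)}.$$

A match between $i$ and $j$ preserves each $m(B_x)$ in expectation. By convexity, the terms with $x\ne i,j$ do not decrease in expectation.

If $w(i,j)\le r$, then $m(B_i)$ and $m(B_j)$ do not change, so the two remaining terms keep their expectation. If $w(i,j)>r$, the term of $i$ decreases in expectation by

$$m(i)\log\frac{m(B_i)+m(j)}{m(B_i)}\le m(i)\log\frac{m(i)+m(j)}{m(i)}.$$

The same holds for $j$. Binary entropy is at most 1, so the two decreases sum to at most $m(i)+m(j)$.

The final potential is zero. Therefore $\mathbf EN_r\ge\Psi(\mu)\ge\log(1/F_\mu(r))$, by Jensen's inequality. Integrating over $r$ proves the theorem. ∎

Total orders do not suffice in the weak game, since the maximum can be found while taking part in $O(1)$ expected comparisons [1]. A non-transitive tournament restores the bound.

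**Theorem 2.** *For every $w$, $R_{\rm weak}(w)\ge M(w)-O(W\log\log n)$.*

*Proof.* Take an optimal $\mu$. One of the sets $\{x:2^{-i-1}<\mu(x)\le2^{-i}\}$, $0\le i\le\ell$, has mass at least $1/(3\ell)$. Call it $A$. Then $F_A\le36\ell^2F_\mu$, so $\Phi(A)\ge M-O(W\log\ell)$.

Put $p(r)=1/(\ell^2|A|F_A(r))$, a non-increasing function bounded by 1. Give each $x\in A$ an independent uniform label $u_x\in[0,1]$. Say that $x$ *dominates* $z\ne x$ if $u_x\le p(w(x,z))$.

Define a tournament $T$ as follows. Within $A$, if exactly one class of a pair dominates the other, it wins. Otherwise a fair coin decides. Classes outside $A$ lose to $A$ and have a fixed order among themselves. Bob draws $T$, picks $y\in A$ uniformly, and makes $y$ beat everybody.

Call a class *clean* if no class dominates it. By Fact 1(4), $y$ is clean with probability at least $1-1/\ell$.

Fix a deterministic Alice, numbers $r,t$, and $x\in A$. Condition on all labels and coins not involving $x$. These determine whether $x$ is clean, and they determine the play when $y=x$. Suppose that $x$ is clean and $N_r\le t$ in this play.

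The same play occurs on the unmodified $T$ with conditional probability at least $p(r)2^{-t}$. Indeed, if $u_x\le p(r)$, then $x$ wins all its matches of weight at most $r$, and it wins each other match independently with probability at least $1/2$. Plays on $T$ with different champions are disjoint events. Summing over $x$ gives

$$\Pr[y\text{ is clean and }N_r\le t]\le\frac{2^t}{|A|p(r)}=2^t\ell^2F_A(r).$$

Take $t=\log(1/F_A(r))-3\log\ell$. Then $\Pr[N_r\le t]\le2/\ell$, so $\mathbf EN_r\ge t-2$. Integrating over $[0,W]$ finishes the proof. ∎

## 4 The upper bound

Alice would like to play cheap matches first. The danger is that Bob keeps alive a small group of mutually expensive classes, whose members then pay for both the cheap and the expensive matches.

Alice prevents this by introducing classes gradually, so that the survivors among those introduced always lie in a set resembling a random sample. An expensive group in such a sample reflects a much larger, similarly expensive group in $V$. The larger size of that group accounts, in $M$, for the cheap matches already played.

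### 4.1 Lifting from a sample

**Lemma 2.** *For every $S\subseteq V$ and $b\ge1$ there is a family $\mathcal C_b$ of at most $2^b$ subsets of $S$ with the following property. Every $B\subseteq S$ of size $b$ has a container $C\in\mathcal C_b$, meaning that*

$$|C\cap B|\ge b/2\qquad\text{and}\qquad F_C(r)\le\ell^4F_B(r)\ \text{ for all }r\ge0.$$

*Given $B$, a container can be found in expected polynomial time.*

*Proof.* If $b\le\ell^4$, take $\mathcal C_b=\{S\}$, which works because $F_B\ge1/b$. Assume $b>\ell^4$.

Let $g(x,z)$ be the largest power of two not exceeding $1/F_B(w(x,z))$. Then $1\le g\le b$. Since $g$ is a non-increasing function of the weight, it is described by $\ell$ thresholds, and there are at most $2^{3\ell^2}$ possibilities for it. Write $g(X,Y)$ for its average over $X\times Y$. Fact 1(4) gives $g(B,B)\le\ell$. Markov's inequality gives, for every nonempty $C$,

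$$F_C(r)\le2\,g(C,C)\,F_B(r).\tag{2}$$

Draw a sequence $K$ of $\lfloor b/(2\ell)\rfloor$ independent uniform elements of $B$. Apply (1) with $\lambda=\ell$ to the sums $\sum_{z\in K}g(x,z)/b$. With probability at least $1/2$, all $x\in S$ satisfy

$$g(x,K)\le2g(x,B)+3\ell^2,\qquad g(x,B)\le2g(x,K)+6\ell^2.$$

Fix such a $K$, and let $C_0=\{x\in S:g(x,K)\le4\ell^2\}$. At least $3b/4$ elements of $B$ have $g(x,B)\le4\ell$, and these lie in $C_0$. Every $x\in C_0$ has $g(x,B)\le14\ell^2$.

Starting from $C=C_0$, repeatedly delete the first element with $g(x,C)>\ell^4/2$, until there is none. The result depends only on $g$ and $K$. It thus has at most $2^{3\ell^2+b/2}\le2^b$ possible values, which form $\mathcal C_b$.

Group the deletions by the current value of $\lfloor\log|C|\rfloor$. If a group starts from the set $C'$, every element deleted in it has $g(x,C')\ge\ell^4/4$. Since $g(B,C')\le14\ell^2$, at most $56b/\ell^2$ of these elements belong to $B$. There are at most $\ell+1$ groups, so at most $b/4$ elements of $B$ are deleted. The final set therefore has $|C\cap B|\ge b/2$ and $g(C,C)\le\ell^4/2$. Now apply (2). ∎

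**Lemma 3.** *Let $Z\subseteq S$. Let $P$ be a random subset of $Z$ that contains each given $j$-set with probability at most $p^j$, for every $j$. For each $b$, with probability at least $1-16^{-b}$, every container $C$ of every $b$-subset of $P$ satisfies $|C\cap Z|\ge b/(\ell p)$.*

*Proof.* Let $j=\lceil b/2\rceil$. If $|C\cap Z|<b/(\ell p)$, then

$$\Pr[|C\cap P|\ge j]\le\big(e\,|C\cap Z|\,p/j\big)^j\le(2e/\ell)^{b/2}.$$

Sum over the at most $2^b$ members of $\mathcal C_b$. ∎

Say that a nonempty set $B$ *lifts by $\lambda$ in $S$* if some nonempty $C\subseteq S$ has $|C|\ge\lambda|B|$ and $F_C\le\ell^4F_B$. When $Z=S$, Lemma 3 shows that with probability at least $14/15$ all nonempty subsets of $P$ lift by $1/(\ell p)$.

### 4.2 Repairing a sample

Bob chooses which classes leave the sample, so Alice must be able to repair it after any deletions. The next lemma uses the usual pruning argument for finding a subgraph of large minimum degree.

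**Lemma 4.** *Let $\mathcal G$ contain at least half of the $s$-subsets of an $N$-set, where $1\le s\le N/2$. There is a nonempty $\mathcal G'\subseteq\mathcal G$ with the following property. If $Q$ is contained in a member of $\mathcal G'$, $|Q|\le s/2$, and $|U|\le N/24$, then some member of $\mathcal G'$ contains $Q$ and is not contained in $U$.*

*Proof.* Put $b=\lceil s/2\rceil$ and

$$\theta=\frac12\binom Ns\Big/\binom N{s-b}\ge\Big(\frac N{4s}\Big)^b.$$

While some $(s-b)$-set lies in at least one but fewer than $\theta$ members, remove those members. Fewer than $\theta\binom N{s-b}\le|\mathcal G|$ members are removed, so the remaining family $\mathcal G'$ is nonempty.

Extend $Q$ to an $(s-b)$-subset of a member of $\mathcal G'$. This set has at least $\theta$ completions in $\mathcal G'$. At most $\binom{|U|}b\le(eN/(12s))^b<\theta$ of them lie in $U$. ∎

### 4.3 One phase

**Lemma 5.** *Let $S$ be a set of survivors and let $r\ge0$. Using only matches within $S$ of weight at most $r$, Alice can reduce $S$ to a disjoint union of at most $\ell^{17}$ $r$-separated pieces. Each piece $I$ has an integer $t(I)\ge0$ such that its classes played at most $t(I)$ of these matches each, and all its nonempty subsets lift by $2^{t(I)}/\ell$ in $S$.*

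*Proof.* We show how to process a set $U\subseteq S$ with $|U|\ge|S|/\ell^2$, producing at most $\ell^{14}$ pieces and leaving $S\setminus U$ untouched. At most $\ell^3$ repetitions then exhaust $S$. A piece with $t(I)=0$ satisfies the lifting condition trivially. In particular, if $|S|<\ell^5$, we may split $S$ into singletons.

*Choosing a regular part.* The degree of $x$ in a set $A$ is the number of $z\in A$ with $w(x,z)\le r$, including $x$ itself. The average degree of $A$ is $|A|F_A(r)$.

Let $a=\lfloor|S|/\ell^5\rfloor$. Repeatedly remove from $S$ an $a$-subset of smallest possible maximum degree, and call these subsets *blocks*. There are at most $2\ell^5$ blocks, and they cover at least half of $S$. For some power of two $\Delta$, the blocks with maximum degree in $[\Delta,2\Delta)$ have a union $S'$ of size $N\ge|S|/(3\ell)$.

Every $a$-subset of $S'$ was available when the first of these blocks was chosen, so it has maximum degree at least $\Delta$. By Markov's inequality,

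$$|C|F_C(r)\ge\Delta/2\qquad\text{whenever }C\subseteq S'\text{ and }|C|\ge2a.\tag{3}$$

If $\Delta\le\ell^8$, greedy coloring splits each block of $S'$ into at most $2\Delta$ separated sets. We take $U=S'$ and play no matches. Assume from now on that $\Delta>\ell^8$.

*Good samples.* Let $s=\lceil\ell^7N/\Delta\rceil$ and $p=s/N$, so that $\ell^7/\Delta\le p\le2\ell^7/\Delta\le1/2$. Call an $s$-subset $P$ of $S'$ *good* if

1. all its nonempty subsets lift by $1/(\ell p)$ in $S'$, and
2. its intersection with each block has maximum degree at most $9\ell^7$.

By Lemma 3 and (1), at least half of the $s$-subsets are good.

A good set has no $r$-separated subset $B$ of size at least $s/\ell^2$. Indeed, a lift $C$ of such a set would have $|C|\ge N/\ell^3\ge2a$ and

$$|C|F_C(r)\le N\ell^4/|B|\le\ell^6/p\le\Delta/\ell,$$

contradicting (3).

*The matches.* Apply Lemma 4 to the good sets, and put $t=\lfloor\log(1/p)\rfloor$. The *rank* of a class is the number of matches it has played in this procedure. Alice maintains the set $U$ of classes introduced so far, and a set $P\in\mathcal G'$ containing all survivors in $U$. Initially $U=P$ is any member of $\mathcal G'$. She repeats the following steps.

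1. While two survivors in $U$ have the same rank, smaller than $t$, and weight at most $r$, play them.
2. If $|U|>N/24$, stop.
3. Replace $P$ by a member of $\mathcal G'$ that contains all survivors in $U$ and is not contained in $U$. Add its elements to $U$.

We check that step 3 is possible. The survivors of each rank below $t$ form a separated subset of $P$, so together they number at most $s/\ell$. Each survivor of rank $t$ accounts for $2^t$ classes of $U$, so there are at most $2p|U|\le s/12$ of these. The total is at most $s/2$, and Lemma 4 applies.

The set $U$ grows in every iteration, so the procedure stops, with $|U|>N/24\ge|S|/\ell^2$. Its survivors lie in a good set. Property 2 splits them into at most $18\ell^{12}$ separated pieces. Property 1 gives the lifts, since $2^t\le1/p$. ∎

### 4.4 The strategy

Fix $0<\delta\le1$. Put $J=1+\lceil\log_{1+\delta}\ell\rceil$, $r_0=0$, and $r_j=W(1+\delta)^{j-J}$ for $1\le j\le J$. Then $J=O(\delta^{-1}\log\ell)$ and $r_1\le W/\ell$.

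**Lemma 6.** *Let $h\le J$ and $t_1,\dots,t_h\ge0$, and put $\tau_j=t_{j+1}+\dots+t_h$. Suppose that, for some nonempty set $A$ and some $\kappa\ge0$,*

$$\tau_0\le\log n+\kappa,\qquad \tau_j\le\log\frac1{F_A(r_j)}+\kappa\quad(1\le j<h).$$

*Then $\sum_jr_jt_j\le(1+\delta)M+W+r_h\kappa$.*

*Proof.* We have $\sum_jr_jt_j=\sum_{j=0}^{h-1}(r_{j+1}-r_j)\tau_j$. The terms $\kappa$ contribute $r_h\kappa$, and $r_1\log n\le W$. For $j\ge1$ we have $r_{j+1}-r_j\le(1+\delta)(r_j-r_{j-1})$. Since $\log(1/F_A)$ is non-increasing, the remaining terms sum to at most $(1+\delta)\Phi(A)$. ∎

**Theorem 3.** *For every $w$ and $0<\delta\le1$,*

$$D(w)\le(1+\delta)M(w)+O\big(\delta^{-1}W(\log\log n)^2\big).$$

*Proof.* Start with the single piece $V$. In phase $j=1,\dots,J$, apply Lemma 5 to every current piece with $r=r_j$.

Consider a class $x$ that survives phase $h$. Let $V=I_0\supseteq I_1\supseteq\dots\supseteq I_h$ be the pieces containing it, and put $t_j=t(I_j)$. Set $B_h=\{x\}$. Going backwards, let $B_{j-1}\subseteq I_{j-1}$ be a lift of $B_j$ by $2^{t_j}/\ell$. Then $|B_j|\ge2^{\tau_j}/\ell^{h-j}$. In particular, $\tau_0\le\log n+J\log\ell$.

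Let $A=B_0$. For $j\ge1$ the set $B_j$ is $r_j$-separated, so

$$F_A(r_j)\le\ell^{4j}F_{B_j}(r_j)=\frac{\ell^{4j}}{|B_j|}\le\ell^{4J}2^{-\tau_j}.$$

By Lemma 6, the matches of $x$ in the first $h$ phases weigh at most

$$(1+\delta)M+W+4r_hJ\log\ell.\tag{4}$$

After phase $J$ all pieces are singletons, and there are at most $\ell^{17J}$ of them. A balanced knockout finishes the game at an additional cost of $O(WJ\log\ell)$. ∎

When $M$ is small, it is better to stop the phases early and start again.

**Theorem 4.** *For every $w$, $D(w)=O(M(w)\log^*n)$.*

*Proof.* Use the same strategy with $\delta=1$, but set aside every piece of size at most $\ell^J$. At most $\ell^{18J}=2^{O((\log\log n)^2)}$ classes survive the phases.

Suppose that the last phase applied to a survivor is $h$. If $h\ge2$, its piece $I_{h-1}$ is $r_{h-1}$-separated and larger than $\ell^J$. Fact 1(1) then gives $4r_hJ\log\ell\le8M$. The same inequality holds for $h=1$, because $r_1\le W/\ell$. Thus (4) is at most $11M$.

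Now repeat on the survivors, whose matrix has no larger $M$. Two repetitions reduce $n$ classes to at most $\log n$. After $O(\log^*n)$ repetitions a constant number remain, and a knockout among them costs $O(W)=O(M)$. ∎

## 5 A polynomial-time algorithm

In the weak game, matches between discarded classes cost nothing. Alice can therefore discard a few random classes and use them to learn which opponents the others should face.

**Theorem 5.** *Given $w$ and $0<\delta\le1$, Alice can play the weak game in expected polynomial time with expected payoff at most*

$$(1+\delta)M(w)+O\big(\delta^{-1}W(\log\log n)^2\big).$$

By Theorem 2, no strategy for the weak game is better to first order.

*Proof.* Keep the thresholds of Section 4.4. Put

$$q=\ell^{4J+10},\qquad p=\frac1{\ell q},\qquad \kappa=\log\frac1p=O(\delta^{-1}\log^2\ell).$$

If $\kappa>\ell$, a balanced knockout suffices. Assume $\kappa\le\ell$, and fix Bob's tournament.

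A *sample* contains each class independently with probability $p$. We describe a learner that receives $q$ independent samples and may inspect results among sampled classes. It assigns to each class a list of sampled opponents. A class *passes* if it beats everyone on its list.

*The learner.* The learner works in rounds. A round starts with $j=1$, with $A$ equal to the set of classes whose lists are not final, and with their lists empty. Let $Z$ denote the classes of $A$ that currently pass. The learner does not know $Z$, but can compute its intersection with a sample.

For a set $Y$, form the greedy maximal matching among pairs of weight at most $r_j$, scanning pairs in a fixed order. The set $I(Y)$ of unmatched classes is $r_j$-separated. In each step the learner takes fresh samples and intersects them with $Z$, obtaining $Y_0,Y_1,\dots,Y_{\ell^4}$. It then applies the first applicable rule.

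1. If $|Y_i|\le\ell^4$ for some $i\ge1$, declare the lists of $A$ final and end the round.
2. If $|I(Y_i)|\ge|Y_i|/\ell$ for some $i\ge1$, find a container $C\subseteq A$ of $I(Y_i)$ by Lemma 2. If $|C|\ge|A|/\ell^4$, *advance*: set $A=C$ and increase $j$. Otherwise *defer*: remove $C$ from $A$.
3. *Halve*: for each $x\in A$, append to its list its partner, if any, in the matching of $Y_0\cup\{x\}$.

Rule 2 never applies when $j=J$. If the learner runs out of samples, or a list grows beyond $2\ell$ entries, it aborts and returns empty lists.

*One step.* Condition on the past. By (1) and Lemma 3, the following statements hold except with probability $2e^{-\ell^2}$.

(a) If rule 1 applies, then $|Z|\le3\ell^4/p$. Otherwise $1\le p|Z|\le3|Y_i|$ for all $i\ge1$.

(b) If rule 2 applies, then $|C\cap Z|\ge|Z|/(3\ell^2)$ and $F_C(r_j)\le3\ell^5/(p|Z|)$.

(c) If rule 3 applies, then $\Pr_{Y_0}[\,|I(Y_0)|\ge|Y_0|/\ell\,]\le\ell^{-2}$.

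For (a), use $\lambda=\ell^3$ in (1). For (b), note that $|I(Y_i)|$ is at least both $\ell^3$ and $p|Z|/(3\ell)$. For (c), an event of larger probability is missed by all $\ell^4$ samples with probability at most $e^{-\ell^2}$.

In a halving step, (a), (c) and the Cauchy–Schwarz inequality give $\mathbf E|I(Y_0)|\le3p|Z|/\ell$. For $x\in Z$, the set $Y_0\cup\{x\}$ has the law of $Y_0$ conditioned on containing $x$. Exactly half of the matched classes of $Y_0$ lose to their partners. Hence

$$\mathbf E|Z_{\rm new}|=\frac{\mathbf E|Y_0|+\mathbf E|I(Y_0)|}{2p}\le\frac{1+3/\ell}2\,|Z|.$$

No step enlarges $Z$, and halving requires $Z\ne\emptyset$. Fix a moment at which $Z\ne\emptyset$, and let $k=\lfloor\log|Z|+\kappa\rfloor\le2\ell$. The probability that more than $k$ further halvings occur in the round, with (a)–(c) holding throughout, is at most

$$|Z|\,2^{-k}(1+3/\ell)^k\le2^{10}p.\tag{5}$$

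*The whole run.* Call the run *successful* if (a)–(c) always hold and the event in (5) occurs neither from the start of a round nor from an advance. As long as the run is successful, a round has at most $2\ell$ halvings, fewer than $J$ advances, and, by (b), at most $3\ell^3$ deferrals. It therefore uses at most $\ell^9$ samples. Its final set $A$ contains at least a fraction

$$\ell^{-4(J-1)}(1-\ell^{-4})^{3\ell^3}\ge\ell^{-4J}$$

of every earlier set $A$ of that round. So there are at most $\ell^{4J+1}$ rounds, and the learner does not abort. The probability of failure is at most $2qe^{-\ell^2}+2^{10}pJ\ell^{4J+1}\le1/\ell$.

In a successful run, at most $\ell^{4J+1}\cdot3\ell^4/p\le p^{-2}$ classes pass. Consider one round, with final set $A$. Let $t_j$ count its halvings at threshold $r_j$, and let $Z_j$ be the set $Z$ just before the advance from $j$. By (b) and Fact 1(3),

$$F_A(r_j)\le\frac{3\ell^{8J+5}}{p|Z_j|}\le\frac1{p^3|Z_j|}.$$

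Thus $\tau_j\le\log|Z_j|+\kappa\le\log(1/F_A(r_j))+4\kappa$, and also $\tau_0\le\log n+\kappa$. By Lemma 6, every final list weighs at most $(1+\delta)M+W+4W\kappa$.

*Playing the game.* A class appears in a sequence of $q$ samples with probability at most $1/\ell$. Alice can therefore draw two sequences, each with the correct distribution, such that no class appears in both. She plays a balanced knockout on all sampled classes, and runs the learner on a sequence that does not contain the winner. All classes in that sequence have been discarded. Each undefeated class then plays its list, and a balanced knockout finishes the game.

The first knockout costs the champion at most $(2/\ell)\cdot\ell W$ in expectation. The champion takes no part in the learning and appears on no list. With probability at least $1-2/\ell$, the learner would succeed on both sequences. The list and the last knockout then cost at most $(1+\delta)M+O(W\kappa)$. Otherwise they cost at most $3\ell W$. The payoff bound follows. Since $q\le2^\ell\le2n$, the expected running time is polynomial. ∎

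The algorithm never computes $M$. To see why this matters, let $w$ be the adjacency matrix of a graph with clique number $\omega$. The Motzkin–Straus theorem [11] says that $\min_\mu F_\mu(0)=1/\omega$, so $M=\log\omega$. Approximating $\omega$ within $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ [18]. Hence approximating $M$ within any constant is NP-hard.

## 6 The gaps

### 6.1 Playing without error information

Define $R_{\rm blind}(w)$ like $R(w)$, except that Bob also secretly permutes the names of the classes. Alice sees only who wins each match. Let $n_y(r)$ be the number of $z$ with $w(y,z)>r$, and put

$$H(w)=\max_y\int_0^\infty\log(1+n_y(r))\,dr.$$

**Theorem 6.** *For every $w$, $H(w)\le R_{\rm blind}(w)\le H(w)+3W$. Consequently, the value of the error information is*

$$R_{\rm blind}(w)-R(w)=H(w)-M(w)+O\big(W\sqrt{\log n}\,\log\log n\big).$$

*Proof.* Bob ranks $y$ first, ranks the other classes by decreasing $w(y,\cdot)$, and assigns names at random. Fix $r$, and condition on the names of all but the top $k=1+n_y(r)$ classes. The top $k$ names are then in uniformly random order, and only they can eliminate one another. The proof of Theorem 1, with unit weights on these names, gives $\mathbf EN_r\ge\log k$. Integrating gives the lower bound.

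For the upper bound, use the random pairing strategy of [5]: a random bracket with $2^\ell$ positions, padded with byes. The opponent of $y$ in the $i$-th round before the final comes from a block of $2^{\ell-1-i}$ positions. Hence

$$\mathbf EN_r\le\sum_{i\ge0}\min\{1,\,2^{-i}n_y(r)\}\le\log(1+n_y(r))+3.$$

The last claim follows from Theorems 1 and 3 with $\delta=\log\log n/\sqrt{\log n}$. ∎

As an example, consider a taxonomy with nested partitions into groups of sizes $n=g_1>\dots>g_k\ge2$. Distinct classes whose smallest common group has size $g_i$ have error $w_i$. Closer classes are harder to distinguish, so $0=w_0<w_1<\dots<w_k$. Then

$$H=\sum_i(w_i-w_{i-1})\log g_i,\qquad \max_iw_i\log g_i\le M\le\max_iw_i\log g_i+W.$$

The lower bound on $M$ comes from the uniform distribution on one group. For the upper bound, given $\mu$, take the last level $i$ at which two samples share a group with probability at least $1/2$. Then $F_\mu(0)\ge1/(2g_i)$ and $F_\mu(w_i)\ge1/2$, which gives the claim. Thus, up to lower-order terms, error information replaces a sum over the levels by a maximum.

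### 6.2 The gap between the value and $M$

We now show that Theorem 4 is tight, and that the additive term of Theorem 3 cannot be replaced by $o(W\log\log n)$. The construction hides copies of a hard instance inside a random one.

**Lemma 7.** *Let $m$ be sufficiently large, and let $w$ be a matrix on $m$ classes with off-diagonal entries in $[1/m,1]$. For every $1\le\beta\le m$ there is a matrix $w'$ on $m'=m2^{m^6}$ classes, with off-diagonal entries in $[1/m',1]$, such that*

$$R(w')\ge R(w)+\beta-1/m,\qquad M(w)\le M(w')\le\max\{M(w),\beta+2\}+1/m.$$

*Proof.* Put $d=m^6$, $a=\beta/d$ and $h=d^2$. Replace each class by a *fiber* of $2^d$ classes. Color all pairs of new classes red or blue so that

- every $h$-set has at least a third of its pairs blue, and
- at least a $2^{-m^2}$ fraction of the transversals of the fibers are entirely red.

Such a coloring exists. A uniformly random coloring violates the first condition with probability at most $(m')^he^{-h(h-1)/36}\le2^{-h}$. The fraction of red transversals has mean $2^{-\binom m2}$, so the second condition holds with probability at least $2^{-m^2}$.

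A red pair in the fibers of $x\ne z$ gets weight $w(x,z)$. All other distinct pairs get weight $a$. A red transversal is a copy of $w$, so $M(w')\ge M(w)$.

*The upper bound on $M(w')$.* Take any $\mu$, and let $c=\sum_v\mu(v)^2$. For $r<a$ we have $F_\mu(r)=c$. For $r\ge a$, $F_\mu(r)$ is at least the corresponding probability for the projection of $\mu$ to the original classes. So if $c\ge h^{-3}$, then $\Phi(\mu)\le3a\log h+M(w)\le M(w)+1/m$.

If $c<h^{-3}$, then $h$ independent samples are distinct with probability at least $1-1/h$. The first condition gives $F_\mu(a)\ge1/4$. Thus $\Phi(\mu)\le a\log m'+2\le\beta+2+1/m$.

*The lower bound on $R(w')$.* Fix an optimal randomized strategy for $w'$. On any tournament, any class $v$ plays at most $R(w')/a\le2d^2$ matches in expectation. This is because, until $v$ loses, the play is the same as if $v$ beat everybody.

By the minimax theorem, some distribution of tournaments forces expected payoff at least $R(w)$ on $w$. Bob draws $\sigma$ from it, and independently chooses a transversal, whose classes we call *members*. Members beat all non-members and play one another according to $\sigma$. Fair coins decide all other pairs.

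Every member eventually meets another member. Call it *early* if it plays at most $t=d-2m^2$ matches before doing so.

First suppose that the transversal is uniform. Fix one fiber and the members outside it. Let $T$ be the tournament built by the same rules, but with no member in that fiber. Suppose that $v$ is the member of this fiber. A history in which $v$ wins $j\le t$ matches against non-members, and is then paired with a member, is exactly $2^j$ times as likely as under $T$. Hence

$$\Pr[v\text{ is early}\mid v\text{ is a member}]\le2^t\Pr_T[v\text{ meets a member}].$$

Under $T$ the members play at most $2md^2$ matches in expectation. Averaging over $v$ and summing over the fibers, some member is early with probability at most $2m^2d^2\,2^{t-d}$.

Bob actually chooses a uniformly random red transversal. This multiplies the last bound by at most $2^{m^2}$, leaving it below $m^{-3}$.

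Given the transversal, the coins and Alice's random bits, the matches among members form a strategy for $w$ that does not depend on $\sigma$. They cost the champion at least $R(w)$ in expectation. Its matches against non-members add at least $(1-m^{-3})at\ge\beta-1/m$. ∎

**Theorem 7.** *For infinitely many $n$ there is a matrix with $W=1$, $M=O(1)$ and $R=\Omega(\log^*n)$. For infinitely many $n$ there is a matrix with $W=1$, $M=\Theta(\log\log n)$ and $R\ge(2-o(1))M$.*

*Proof.* For the first claim, start from unit weights on a sufficiently large fixed set, and apply Lemma 7 repeatedly with $\beta=1$. The terms $1/m$ are summable, so $M$ stays bounded. Each application adds at least $1/2$ to $R$ and at most 2 to $\log^*n$.

For the second claim, start from unit weights on $m$ classes, where $R\ge M=\log m$. Apply the lemma once with $\beta=\log m$. ∎

## 7 Discussion and open problems

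The best error of an elimination algorithm is governed by $M(w)$ when the pairwise errors are known, and by $H(w)$ when they are not. These results are asymptotic, and our constants are too large for practical use. Their interpretation as error bounds rests on the conditional assumption of Lemma 1. Some questions remain.

1. Can the bound of Theorem 3 be reached in polynomial time without consulting discarded classes?
2. The value is $(1+o(1))M$ when $M/W$ grows faster than $(\log\log n)^2$, and need not be when $M/W$ is of order $\log\log n$. Where is the threshold?
3. Our strategies let classes wait. What is the value of the class-pairing game of [5], in which they cannot?
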